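\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\real{\mathbb{R}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\ip#1#2{\langle #1,#2\rangle}
\begin{document}
\begin{center}
\bf\Large The limit of relative R\'enyi entropy determines\\
the likelihood in a non-regular family:\\ a proof of Hayashi's conjecture
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hayashi calculated the limit of the relative R\'enyi entropy for a location shift family with power-law endpoints, and conjectured that it characterizes the asymptotic behavior of the maximum likelihood estimator (MLE). We prove this for an arbitrary density when the exponent satisfies $1<\kappa<2$. His limits are the equality cases of a universal inequality, and equality determines the whole limit experiment, for any family and any parameter dimension. For one parameter, we find exactly when this rigidity extends to $\kappa\le1$. We also show that limits other than his need not determine the MLE.
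\end{abstract}

\section{Introduction}
In a regular family, the Fisher information determines the local likelihood ratio process, and hence the limit distribution of the MLE. In a non-regular family it is infinite. Akahira and Takeuchi \cite{AT} and Akahira \cite{Ak} proposed to replace it by the relative R\'enyi entropy $I^s(p\|q):=-\log\int p^sq^{1-s}$, $0<s<1$. Amari \cite{Am} used the case $s=\frac12$ to define a Finsler metric on the parameter space.

Hayashi \cite{H} calculated the limit of this quantity for $f_\theta(x):=f(x-\theta)$. He assumed that $f$ behaves as $A_1x^{\kappa-1}$ and $A_2x^{\kappa-1}$ at distance $x$ from the two ends of its support, and imposed conditions on its derivatives. Put $\gamma:=\kappa-1$. For $0<\kappa<2$ his formulas can be written together as
\begin{equation}\label{hay}
\lim_{\epsilon\to+0}\frac{I^s(f_\theta\|f_{\theta+\epsilon})}{\epsilon^\kappa}
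=\frac{A_1h(s)+A_2h(1-s)}{\kappa},\quad
h(s):=\frac{s\,\Gamma(1-\gamma)\Gamma(1+(1-s)\gamma)}{\Gamma(1-s\gamma)}.
\end{equation}
He conjectured that these limits characterize the asymptotic behavior of the MLE, and left open the relation between the MLE and Amari's metric.

For densities with such endpoints, limit laws were obtained by Woodroofe \cite{W}, Ibragimov and Has'minskii \cite{IH}, and Janssen and Reiss \cite{JR}. Regression models were treated in \cite{Sm,CH}. These results start from an expansion of the density at its singularities, so they do not show that the information quantity is responsible for the limit. Results that start from the Hellinger limit alone, such as \cite{LMY}, give risk bounds but no limit law.

The difficulty is that $I^s$ compares two parameter values, whereas the MLE depends on all of them jointly. Pairs are known to suffice when the limit is Gaussian \cite{LC}. This covers Hayashi's cases $\kappa\ge2$, which we therefore omit. Pairs also suffice if the limit is assumed to be translation invariant with independent increments \cite{J,GKN}.

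We prove that (\ref{hay}) by itself determines the joint limit. For $1<\kappa<2$, every density satisfying (\ref{hay}) has the same limit law of the MLE as the beta or gamma family with the same constants. Nothing is assumed about its support, derivatives or singularities. The underlying theorem holds for arbitrary families with several parameters. It shows that a one-sided version of Amari's metric determines the limit experiment.

The proof shows that, in the limit, the set of parameter values excluded by an observation is a sufficient statistic. It uses the L\'evy measure of a limit experiment \cite{LC,JMS}. The nearest earlier idea I know is that an experiment with monotone likelihood ratio is determined by its binary subexperiments \cite{To}; here a related argument is applied to the L\'evy measure. The last step is a Cram\'er--Wold argument for infinite measures, as in \cite{BL}.

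\section{Extremal case}\label{s2}
Let $\{p_t\mid t\in\Theta\subset\real^d\}$ be any family of probability densities on any measure space. Let $\theta$ be an interior point of $\Theta$, let $\delta_n\to0$, and put $p_{n,u}:=p_{\theta+\delta_nu}$. We assume that there is $0<\kappa<2$ such that, for all $u,v\in\real^d$, $0<s<1$ and $c>0$,
\begin{equation}\label{ass}
\lim_{n\to\infty}nI^s(p_{n,u}\|p_{n,u+v})=I(s,v)<\infty,\qquad I(s,cv)=c^\kappa I(s,v).
\end{equation}
The function $I(s,v)$ is concave in $s$, and $I(s,-v)=I(1-s,v)$. We define
\[
a(v):=\lim_{s\to1}I(s,v).
\]

\begin{thm}\label{t1}
Assume that $1\le\kappa<2$, or that $0<\kappa<1$ and $a(v)a(-v)=0$. Then
\begin{equation}\label{ineq}
I(s,v)\ge a(v)h(s)+a(-v)h(1-s),\qquad 0<s<1.
\end{equation}
If equality holds for one $s$, it holds for every $s$.
\end{thm}

We call the limit \emph{extremal} if
\[
I(\tfrac12,v)=h(\tfrac12)\,\bigl(a(v)+a(-v)\bigr)\quad\text{for every }v.
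\]
Since $h(0)=0$ and $h(1)=1$, the limit (\ref{hay}) is extremal, with $\delta_n=n^{-1/\kappa}$, $a(1)=A_1/\kappa$ and $a(-1)=A_2/\kappa$.

Write $y_+^\gamma:=y^\gamma$ for $y>0$ and $y_+^\gamma:=0$ otherwise. Let $\mu$ be a finite measure on the unit sphere $S^{d-1}$. The \emph{boundary experiment} $\mathcal B(\kappa,\mu)$ observes a Poisson process on $\real\times S^{d-1}$ with intensity
\[
\kappa\,(x-\ip u\nu)_+^\gamma\,dx\,\mu(d\nu),\qquad u\in\real^d.
\]
If $(x_j,\nu_j)$ are its points under $u=0$, its likelihood ratio is
\begin{equation}\label{Z}
Z(u)=\lim_{R\to\infty}e^{\int[R^\kappa-(R-\ip u\nu)^\kappa]\,d\mu}\prod_{x_j\le R}\Bigl(1-\frac{\ip u{\nu_j}}{x_j}\Bigr)_+^\gamma .
\end{equation}

For a positive probability vector $z=(z_0,\dots,z_k)$, put
\[
\Phi_z(y_0,\dots,y_k):=\sum_i z_iy_i-\prod_i y_i^{z_i},\qquad \Phi_s:=\Phi_{(s,1-s)}.
\]
We use two standard facts \cite{LC,St}. First, weak convergence of experiments is equivalent to convergence of all Hellinger transforms $\int\prod_ip_{u_i}^{z_i}$, and it implies convergence of the finite-dimensional distributions of the likelihood ratios. Second, a Poisson experiment with intensities $g_u$ has Hellinger transform $\exp(-\int\Phi_z(g_{u_0},\dots,g_{u_k}))$.

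\begin{thm}\label{t2}
Assume that the limit is extremal and that one of the following holds:
\begin{itemize}
\item[\rm(i)] $1<\kappa<2$, and $d$ is arbitrary;
\item[\rm(ii)] $\kappa=1$ and $d=1$;
\item[\rm(iii)] $0<\kappa<1$, $d=1$ and $a(1)a(-1)=0$.
\end{itemize}
Then there is a unique finite measure $\mu$ on $S^{d-1}$ such that
\begin{equation}\label{mu}
a(v)=\int\ip v\nu_+^\kappa\,\mu(d\nu)\quad\text{for all }v,
\end{equation}
and the experiments $\{p_{n,u}^{\otimes n}\}_u$ converge weakly to $\mathcal B(\kappa,\mu)$.
\end{thm}

In case (i), therefore, $a(v)^{1/\kappa}$ is automatically convex, and it determines the limit experiment. Amari's metric is a constant multiple of its symmetrization $(a(v)+a(-v))^{1/\kappa}$.

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Let $K$ be a countable subfield of $\real$ containing the coordinates of the finitely many points under consideration. Lemmas \ref{l1} and \ref{l2} below give Theorem \ref{t1}. For an extremal limit they also show that $\tau\equiv0$ and that equality holds in Lemma \ref{l2}. By Lemmas \ref{l1} and \ref{l3}, every subsequence then has a further subsequence along which
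\[
n\int\Phi_z\bigl((p_{n,u_i})_i\bigr)\to\kappa\iint\Phi_z\bigl(((x-\ip{u_i}\nu)_+^\gamma)_i\bigr)\,dx\,d\mu .
\]
The right side does not depend on the subsequence or on $K$. The Hellinger transform of $n$ observations is $(1-\int\Phi_z)^n$, so Theorem \ref{t2} follows.
\end{proof}

\begin{lem}\label{l1}
Let $U:=K^d$. Every subsequence has a further subsequence for which there exist a $\sigma$-finite measure $\sigma$ on the non-constant functions $g:U\to[0,\infty)$ and numbers $\tau(u,v)\ge0$ such that, for $u,v\in U$,
\begin{align}
I(s,v)&=\int\Phi_s(g(u),g(u+v))\,d\sigma+s(1-s)\tau(u,v),\label{LK}\\
a(v)&=\int_{\{g(u+v)=0\}}g(u)\,d\sigma.\label{sing}
\end{align}
If $\tau\equiv0$, then $n\int\Phi_z((p_{n,u_i})_i)\to\int\Phi_z((g(u_i))_i)\,d\sigma$ along this subsequence, for all $z$ and all $u_i\in U$.
\end{lem}

\begin{lem}\label{l2}
Under the assumption of Theorem \ref{t1}, the integral in (\ref{LK}) is at least $a(v)h(s)+a(-v)h(1-s)$. If equality holds for one $s$, it holds for every $s$.
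\end{lem}

\begin{lem}\label{l3}
In cases {\rm(i)--(iii)}, assume equality in Lemma \ref{l2} for all $u,v\in U$. Then a unique finite measure $\mu$ satisfies (\ref{mu}) on $U$, and it is determined by the values of $a$ on $\mathbb Q^d$. Every measurable $\Phi\ge0$ which is positively homogeneous of degree one satisfies
\[
\int\Phi(g)\,d\sigma=\kappa\iint\Phi\bigl((x-\ip\cdot\nu)_+^\gamma\bigr)\,dx\,d\mu .
\]
\end{lem}

\section{Relation between main results and the MLE}\label{s3}
Let $X_1,\dots,X_n$ be independent with density $p_\theta$, and let $\hat\theta_n$ be any MLE on $\Theta$. Put
\[
Z_n(u):=\prod_{i=1}^n\frac{p_{n,u}(X_i)}{p_\theta(X_i)},\qquad \hat u_n:=\frac{\hat\theta_n-\theta}{\delta_n}.
\]
We consider two conditions.
\begin{itemize}
\item[(H)] $\Theta\subset\real$ is a compact interval, $\delta_n=n^{-1/\kappa}$, and $p_t(x)$ is continuous in $t$. There are $c,C>0$ such that, for $t,t'\in\Theta$,
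\[
\int(\sqrt{p_t}-\sqrt{p_{t'}})^2\le C|t-t'|^\kappa,\qquad\int(\sqrt{p_t}-\sqrt{p_\theta})^2\ge c|t-\theta|^\kappa .
\]
\item[(C)] $\Theta\subset\real^d$ is convex, and $p_t(x)$ is log-concave in $t$.
\end{itemize}

\begin{thm}\label{t3}
Assume that $1<\kappa<2$, that the limit is extremal, and that $I(\frac12,v)>0$ for $v\ne0$. Then the process (\ref{Z}) has almost surely a unique maximizer $\hat u$. Under {\rm(H)} or {\rm(C)}, $\hat u_n\to\hat u$ in distribution. Under {\rm(H)}, all moments converge as well.
\end{thm}

\begin{proof}
We can rewrite (\ref{Z}) as
\[
Z(u)=e^{-\gamma\ip u\xi}\prod_j\Bigl[\Bigl(1-\frac{\ip u{\nu_j}}{x_j}\Bigr)_+e^{\ip u{\nu_j}/x_j}\Bigr]^\gamma,
\]
where $\xi$ is the compensated sum of the vectors $\nu_j/x_j$. This sum converges almost surely, and $\sum x_j^{-2}<\infty$, because $\kappa<2$. Hence $Z$ is continuous and log-concave.

By (\ref{mu}), $\mu$ is not carried by a hyperplane. Thus the $\nu_j$ span $\real^d$, and $\log Z$ is strictly concave where it is finite. Moreover, $\E\int\sqrt Z=\int e^{-I(1/2,u)}du<\infty$, so the log-concave function $Z$ tends to $0$ at infinity. This gives the unique maximizer.

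By Theorem \ref{t2}, the finite-dimensional distributions of $Z_n$ converge to those of $Z$. Under (H), Lemma \ref{l4} below completes the proof.

Under (C), the Skorohod representation lets us assume that $Z_n\to Z$ almost surely on $\mathbb Q^d$. By concavity, the convergence is locally uniform on $\{Z>0\}$. For large $n$, the values of $Z_n$ on a given small sphere around $\hat u$ are below $Z_n(\hat u)$. Hence $Z_n$ has a maximizer, and all its maximizers lie inside that sphere.
\end{proof}

\begin{lem}\label{l4}
Assume {\rm(H)} with $\kappa>1$. Then $Z_n$ is tight for locally uniform convergence, and $\P(|\hat u_n|>r)\le C'e^{-c'r^\kappa}$ with constants independent of $n$. In every joint limit of $(Z_n,\hat u_n)$, the second component maximizes the first.

For a location shift family, {\rm(H)} holds on every compact interval, with a suitable version of $f$, if $\epsilon^{-\kappa}I^{1/2}(f_0\|f_\epsilon)$ has a finite positive limit.
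\end{lem}

Theorem \ref{t3} and Lemma \ref{l4} prove the conjecture.

\begin{cor}\label{cor}
Let $f$ be any probability density on $\real$ satisfying (\ref{hay}) for $0<s<1$, where $1<\kappa<2$ and $A_1+A_2>0$. Then $f$ has a continuous version. On any compact interval with $\theta$ in its interior, $n^{1/\kappa}(\hat\theta_n-\theta)$ converges in distribution, with all moments, to the maximizer of (\ref{Z}). The measure $\mu$ gives mass $A_1/\kappa$ to $+1$ and mass $A_2/\kappa$ to $-1$.
\end{cor}

For an example with several parameters, let $(W,Y)$ be observed, where $Y=\ip tW+e$ and $\E|W|^\kappa<\infty$. Let $e$ be independent of $W$, with any density satisfying (\ref{hay}). By dominated convergence the limit is extremal, and $\kappa\,a(v)=\E[A_1\ip vW_+^\kappa+A_2\ip{-v}W_+^\kappa]$.

The restriction $\kappa>1$ is needed for a statement about the MLE. For $\kappa<1$ the process $Z$ is unbounded. For $\kappa=1$, (\ref{hay}) does not make the likelihood bounded: a separated component of $f$ whose square root is an unbounded element of $H^{1/2}(\real)$ contributes only $o(\epsilon)$ to $I^s$.

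\section{Non-rigid cases}\label{s4}
The next theorem shows that the list in Theorem \ref{t2} is complete for $d=1$, and that case (ii) does not extend to $d\ge2$. It also shows that extremality cannot be dropped from Theorem \ref{t3}.

\begin{thm}\label{t4}
\begin{itemize}
\item[\rm(a)] Let $0<\kappa<1$ and $A_1,A_2>0$. There are two densities satisfying (\ref{hay}) such that the local experiments converge to the boundary experiment for one of them and not for the other.
\item[\rm(b)] Let $d\ge2$. The location shift families generated by the uniform distributions on a simplex $T\subset\real^d$ and on $-T$ have the same extremal limit, with $\kappa=1$, but different limit experiments.
\item[\rm(c)] Let $1<\kappa<2$. There is a bounded $C^1$ density $f$ such that $\epsilon^{-\kappa}I^s(f_0\|f_\epsilon)$ has a finite positive limit, and $f(x)$ and $f(-x)$ have the same relative R\'enyi entropies for all $s$ and all shifts $|\epsilon|\le2$. Nevertheless, for $\Theta=[-1,1]$ and $\theta=0$,
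\[
\limsup_n\E\arctan\hat u_n<0\ \text{ for }f(x),\qquad\liminf_n\E\arctan\hat u_n>0\ \text{ for }f(-x).
\]
\end{itemize}
\end{thm}

\section{Conclusion}
For $1<\kappa<2$, Hayashi's limits characterize the limit experiment of an arbitrary family, and the MLE of an arbitrary one-dimensional location shift family. The reason is that they are the smallest limits compatible with their values at $s=0$ and $s=1$. We have not determined which non-extremal limits have the same property, nor treated $\kappa<1$ with several parameters.

\appendix
\section{Proof of Lemma \ref{l1}}
Enumerate $U=\{q_0=0,q_1,\dots\}$, and set $p_{n,u}:=p_\theta$ when $\theta+\delta_nu\notin\Theta$. By (\ref{ass}),
\[
b_j:=\sup_nn\int(\sqrt{p_{n,q_j}}-\sqrt{p_\theta})^2<\infty .
\]
Choose $c_j>0$ with $\sum c_j=1$ and $\sum(j+1)c_jb_j<\infty$. Let $\mathcal G$ be the set of $g:U\to[0,\infty)$ with $\sum c_jg(q_j)=1$. It is a Polish space under the weighted $\ell^2$ distance between square roots, with weights $c_j$.

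Put $\bar p:=\sum c_jp_{n,q_j}$. Let $\sigma_n$ be the image on $\mathcal G$ of the measure $n\bar p$ under $\omega\mapsto(p_{n,u}(\omega)/\bar p(\omega))_{u\in U}$. If $\Phi$ is homogeneous of degree one, then $\int\Phi\,d\sigma_n=n\int\Phi((p_{n,u})_u)$. Define
\[
V(g):=\sum c_j\bigl(\sqrt{g(q_j)}-\sqrt{g(0)}\bigr)^2,\qquad
V'(g):=\sum(j+1)c_j\bigl(\sqrt{g(q_j)}-\sqrt{g(0)}\bigr)^2 .
\]
The function $V$ is bounded and continuous, and it vanishes only at the constant function $\mathbf1$. The sets $\{V'\le M\}$ are compact, and $\sup_n\int V'd\sigma_n<\infty$. Hence the measures $V\sigma_n$ are bounded and tight. Along a further subsequence they converge weakly. Let $\sigma$ be their limit, restricted to $\mathcal G\setminus\{\mathbf1\}$ and divided by $V$.

By homogeneity and a Taylor expansion at the diagonal,
\begin{equation}\label{dom}
0\le\Phi_z(y_0,\dots,y_k)\le C_z\sum_{i<j}\Phi_{1/2}(y_i,y_j).
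\end{equation}
In particular, $\Phi_z((g(u_i))_i)$ is at most a constant times $V(g)$. Let $\psi_r:\mathcal G\to[0,1]$ be continuous, equal to $1$ within distance $r$ of $\mathbf1$ and to $0$ beyond distance $2r$. Then
\begin{equation}\label{cut}
\lim_{r\to0}\lim_n\int(1-\psi_r)\Phi_z\,d\sigma_n=\int\Phi_z\,d\sigma .
\end{equation}
Define
\[
\tau(u,v):=4\lim_{r\to0}\lim_n\int\psi_r\,\Phi_{1/2}(g(u),g(u+v))\,d\sigma_n .
\]
These limits exist by (\ref{ass}) and (\ref{cut}). As $y_0/y_1\to1$, we have $\Phi_s/\Phi_{1/2}\to4s(1-s)$. This gives (\ref{LK}).

Concavity in $s$ gives $\Phi_s\le2\Phi_{1/2}$, and $\Phi_s(y_0,y_1)\to y_01_{\{y_1=0\}}$ as $s\to1$. Thus dominated convergence gives (\ref{sing}). If $\tau\equiv0$, then (\ref{dom}) shows that $\int\psi_r\Phi_z\,d\sigma_n$ vanishes in the iterated limit, and (\ref{cut}) gives the last assertion. \qed

\section{Proof of Lemma \ref{l2}}
Fix $u,v\in U$. Write $g_t:=g(u+tv)$ for $t\in K$, and $a:=a(v)$. By (\ref{sing}) and homogeneity,
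\begin{equation}\label{death}
\int_{\{g_t=0\}}g_r\,d\sigma=a\,(t-r)^\kappa\qquad(r\le t).
\end{equation}
For $\lambda>1$, put
\[
D(\lambda):=\int(g_0-\lambda g_1)_+\,d\sigma,\qquad D'(\lambda):=\int(g_1-\lambda g_0)_+\,d\sigma .
\]
Taylor's formula gives the usual representation of a divergence by tests (see \cite{LV}):
\begin{equation}\label{rep}
\int\Phi_s(g_0,g_1)\,d\sigma=s(1-s)\int_1^\infty\bigl[\lambda^{s-2}D(\lambda)+\lambda^{-1-s}D'(\lambda)\bigr]d\lambda .
\end{equation}
The functions $D$ and $D'$ are finite and convex, hence continuous.

First, let $1\le\kappa<2$. For $t\in K$ with $t\ge1$, (\ref{death}) gives
\begin{equation}\label{test}
D(\lambda)\ge\int_{\{g_t=0\}}(g_0-\lambda g_1)\,d\sigma=a\,[t^\kappa-\lambda(t-1)^\kappa].
\end{equation}
For $\kappa=1$ the maximum of the bracket is $e(\lambda):=1$, attained at $t=1$. For $\kappa>1$ its maximum over real $t$ is $e(\lambda):=(1-\lambda^{-1/\gamma})^{-\gamma}$, attained when $\lambda=(t/(t-1))^\gamma$. Since $K$ is dense, $D\ge a(v)e$. In the same way, $D'\ge a(-v)e$. For $\kappa>1$, the substitution $y=\lambda^{-1/\gamma}$ gives
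\[
s(1-s)\int_1^\infty\lambda^{s-2}e(\lambda)\,d\lambda=s(1-s)\gamma\,B((1-s)\gamma,1-\gamma)=h(s).
\]
For $\kappa=1$ the left side is $s=h(s)$. Thus (\ref{rep}) gives the inequality.

Next, let $\kappa<1$. By symmetry we may assume $a(-v)=0$. Then (\ref{sing}) shows that, almost everywhere, $g_r=0$ implies $g_t=0$ for $t>r$. Integrating over $\{g_1=0\}$ and over $\{g_1>0,\,g_t=0\}$, respectively, we obtain
\begin{equation}\label{test2}
D(\lambda)\ge a,\qquad D'(\lambda)\ge a\,[(t-1)^\kappa-\lambda(t^\kappa-1)]\quad(t>1).
\end{equation}
The last bracket is maximal when $\lambda=((t-1)/t)^\gamma$. These optimized bounds are equalities in the model $g_t=(x-t)_+^\gamma$, $d\sigma=a\kappa\,dx$. Hence (\ref{rep}) is at least
\[
a\kappa\int\Phi_s\bigl(x_+^\gamma,(x-1)_+^\gamma\bigr)\,dx .
\]
This expression is analytic in $\kappa\in(0,2)$. For $\kappa>1$ it equals $ah(s)$, because the model has $D=ae$ and $D'=0$. So it equals $ah(s)$ for $\kappa<1$ as well.

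In both cases, equality for one $s$ forces $D$ and $D'$ to equal their optimized lower bounds for every $\lambda>1$. Then equality holds for every $s$. \qed

\section{Proof of Lemma \ref{l3}}
Since $U$ is countable, we discard a single null set for all the almost-everywhere statements below.

\subsection{Case (i)}
Put $\eta:=g^{1/\gamma}$. For $t\in K$ with $t>1$, and $\lambda=(t/(t-1))^\gamma$, (\ref{test}) is an equality. Hence $g_0\ge\lambda g_1$ on $\{g_t=0\}$, and $g_0\le\lambda g_1$ on $\{g_t>0\}$. In terms of the linear extrapolation $L:=t\eta(u+v)-(t-1)\eta(u)$, this says
\begin{equation}\label{star}
\eta(u+tv)=0\ \Rightarrow\ L\le0,\qquad \eta(u+tv)>0\ \Rightarrow\ L\ge0 .
\end{equation}
This holds for all $u,v\in U$ and all $t>1$ in $K$.

Consider $\eta$ on a line of $U$, parametrized by $K$. If it has no zero there, letting $t\to\infty$ in (\ref{star}), in both directions, shows that it is constant.

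Suppose that it takes both zero and positive values. Given a zero and a positive point, (\ref{star}) shows that all points beyond the zero are zeros, and all points beyond the positive point are positive. Thus a real number $x$ separates the two sets; say that the positive points lie to its left. Take two positive points $r<r'$. The affine function interpolating $\eta$ at these points is nonpositive to the right of $x$, which forces $r'<x$. It is nonnegative on $(r',x)$, so it vanishes at $x$. Therefore $\eta$ is a multiple of $(x-\cdot)_+$ on this line.

In particular, $\eta$ is convex along every line of $K^d$. It is bounded on each cube by its values at the vertices, so the usual argument shows that it is locally Lipschitz. Extend it continuously to $\real^d$. The extension is affine on every segment whose endpoints lie in the open set $G:=\{\eta>0\}$. Hence $G$ is convex, and $\eta$ coincides on $G$ with an affine function $\ell$. Since $\ell=0$ on $\partial G$, we have $G=\{\ell>0\}$. As $g$ is non-constant,
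\begin{equation}\label{form}
g(u)=c\,(x-\ip u\nu)_+^\gamma
\end{equation}
for unique $c>0$, $x\in\real$ and $\nu\in S^{d-1}$.

Let $M$ be the image of the measure $c(g)\,d\sigma$ under $g\mapsto(x,\nu)$. It remains to show that $M=\kappa\,dx\,d\mu$. For $u\in U$, put $y:=x-\ip u\nu$. Let $M_u$ be the image of the measure $y_+^\gamma\,dM$ under $(x,\nu)\mapsto\xi:=\nu/y\in\real^d\setminus\{0\}$. By (\ref{sing}) and monotonicity in $r$,
\begin{equation}\label{half}
M_u\{\ip v\xi\ge r\}=r^{-\kappa}a(v)\qquad(v\in U,\ r>0).
\end{equation}
Since $1<\kappa<2$, this implies $\int\min(|\xi|,|\xi|^2)\,dM_u<\infty$. The continuous function
\[
\Psi(v):=\int\bigl(e^{i\ip v\xi}-1-i\ip v\xi\bigr)\,M_u(d\xi)
\]
is determined on $\mathbb Q^d$ by (\ref{half}), and it is positively homogeneous of degree $\kappa$.

By uniqueness of the L\'evy--Khintchine representation, $M_u$ is determined by the values of $a$ on $\mathbb Q^d$. It is therefore independent of $u$, and it is homogeneous of degree $-\kappa$. In the coordinates $(y,\nu)$ this means $M_u=\kappa y^\gamma dy\,\mu(d\nu)$ for a finite measure $\mu$. Thus $M=\kappa\,dx\,d\mu$ on $\{x>\ip u\nu\}$, and these sets cover $\real\times S^{d-1}$. Finally, (\ref{half}) with $r=1$ is (\ref{mu}), and the same argument shows that (\ref{mu}) determines $\mu$.

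\subsection{Case (ii)}
Equality in (\ref{test}) at $t=1$, for every $\lambda>1$, shows that $g$ has a single positive value $c$. For $r<r'<t$ in $K$,
\[
g(r)1_{\{g(t)=0\}}\le g(r)1_{\{g(r')=0\}}+g(r')1_{\{g(t)=0\}}.
\]
By (\ref{sing}) the two sides have the same finite integral. This excludes the patterns $(c,0,c)$ and $(0,c,0)$. So $g$ is $c$ times the indicator of a half-line.

By (\ref{sing}), under $c\,d\sigma$ the endpoints of the left half-lines have intensity $a(1)\,dx$. Those of the right half-lines have intensity $a(-1)\,dx$. This is the assertion, with $\mu\{\pm1\}=a(\pm1)$.

\subsection{Case (iii)}
Assume $a(-1)=0$; the other case is symmetric. Put $x:=\sup\{t\in K\mid g(t)>0\}$. Then $g$ is positive to the left of $x$ and zero to its right. By (\ref{sing}), under $g(r)\,d\sigma$ the finite values of $x$ have density $a(1)\kappa(x-r)_+^\gamma$.

Let $r<r'<t$ be in $K$, with $g(r')>0$. Equality in (\ref{test2}) shows that $g(r')/g(r)\ge1$. It also shows that this ratio is at least $((t-r')/(t-r))^\gamma$ if $g(t)=0$, and at most this number if $g(t)>0$. If $x=\infty$, then $g$ would be constant, which is excluded. Letting $t\to x$, we obtain (\ref{form}) with $\nu=1$. The density of $x$ found above gives $M=\kappa a(1)\,dx$. \qed

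\section{Proof of Lemma \ref{l4}}
The argument is that of \cite[Chapter I]{IH}. Condition (H) gives
\[
\E\bigl(\sqrt{Z_n(u)}-\sqrt{Z_n(u')}\bigr)^2\le C|u-u'|^\kappa,\qquad\E\sqrt{Z_n(u)}\le e^{-c|u|^\kappa/2}.
\]
By dyadic chaining, the modulus of continuity of $\sqrt{Z_n}$ at distance $\rho$, on any unit interval, has mean $O(\rho^{(\kappa-1)/2})$. This proves tightness. Using a grid of mesh $\rho$, we also obtain
\[
\E\sup_{j\le|u|\le j+1}\sqrt{Z_n(u)}=O\bigl(\rho^{-1}e^{-cj^\kappa/2}+\rho^{(\kappa-1)/2}\bigr).
\]
Choose $\rho=e^{-cj^\kappa/4}$ and sum over $j$. Since $Z_n(\hat u_n)\ge Z_n(0)=1$, the tail bound follows. The inequalities $Z_n(\hat u_n)\ge Z_n(u)$ pass to any joint limit.

For a location shift family, the assumed limit gives both inequalities of (H) for small shifts. They extend to bounded shifts because the Hellinger distance between $f_0$ and $f_\epsilon$ is continuous, and positive for $\epsilon\ne0$. The upper bound implies $\sqrt f\in H^r(\real)$ for $\frac12<r<\frac\kappa2$. Hence $f$ has a continuous version. \qed

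\section{Proof of Theorem \ref{t4}}
We use the fact that, for small shifts, $\int\Phi_z$ is additive over components of a density whose supports are separated.

\subsection{Proof of (a)}
Let $q$ be the beta density with parameters $(\kappa,3)$. By \cite[Theorem 1]{H}, $\int\Phi_s(q,q_t)\sim a_0t^\kappa h(s)$ as $t\to+0$, for some $a_0>0$. Mix separated copies of $q$ and its mirror image, and rescale. This produces (\ref{hay}) with any $A_1,A_2>0$. By Theorem \ref{t2}(iii), applied to each component, this density has the boundary experiment as its limit.

For the second density, put $t=m^{-1/2}$ for $m\ge1$. Choose a finite partition of $\real$ which has $(0,t)$ as one cell, and let $\alpha_{mi}$ and $\beta_{mi}$ be the cell probabilities of $q$ and $q_t$. If the partitions are fine enough, then for each $s$, as $m\to\infty$,
\[
\sum_i\Phi_s(\alpha_{mi},\beta_{mi})\sim a_0m^{-\kappa/2}h(s).
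\]
Take unit intervals $J_{mi}\subset(0,\infty)$ at mutual distances greater than $1$, and cut each into $2m$ equal pieces. On these pieces let $\tilde f$ alternate between $cm^{-1-\kappa/2}\alpha_{mi}$ and $cm^{-1-\kappa/2}\beta_{mi}$, where $c$ normalizes $\tilde f$. The ends of the intervals contribute $O(\epsilon)$ in total, so
\begin{align*}
\int\Phi_s(\tilde f,\tilde f_\epsilon)
&=c\sum_{m,i}m^{-1-\kappa/2}\operatorname{dist}(m\epsilon,\mathbb Z)\,(\Phi_s+\Phi_{1-s})(\alpha_{mi},\beta_{mi})+O(\epsilon)\\
&\sim\epsilon^\kappa\,ca_0\,\bigl(h(s)+h(1-s)\bigr)\int_0^\infty y^{-1-\kappa}\operatorname{dist}(y,\mathbb Z)\,dy .
\end{align*}
The integral is finite because $\kappa<1$. Mix $\tilde f$, with positive weight, with a separated copy of $q$ or its mirror image, and rescale. We obtain a density $f$ satisfying (\ref{hay}) with the given $A_1,A_2$.

The cell $(0,t)$ has $\beta_{mi}=0$ and $\alpha_{mi}\sim a_0m^{-\kappa/2}$. If $0.4\le m\epsilon\le0.6$, then on a fixed proportion of its interval we have $\tilde f_\epsilon=0$ and $\tilde f=\tilde f_{2\epsilon}>0$. Summing over these $m$ gives
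\[
\int_{\{f_\epsilon=0\}}\sqrt{ff_{2\epsilon}}\ge c'\epsilon^\kappa
\]
for small $\epsilon$ and some $c'>0$.

Consider the Hellinger transform of $n$ observations at the local parameters $0,1,2$, with weights $(\frac{1-r}2,r,\frac{1-r}2)$. By H\"older's inequality, its upper limit is at most $\exp\{-(1-r)(I(\frac12,2)+c')\}$. In the boundary experiment, $Z(2)>0$ implies $Z(1)>0$, so the same transform tends to $\exp\{-I(\frac12,2)\}$ as $r\to0$. The two differ for small $r$.

\subsection{Proof of (b)}
Let $\beta_0,\dots,\beta_d$ be the linear parts of the barycentric coordinates of $T$, so that $\sum\beta_j=0$. With $\delta_n=1/n$, the Hellinger transform of $n$ observations at the points $u_i$ is
\[
\Bigl(\frac{|\bigcap_i(T+u_i/n)|}{|T|}\Bigr)^n
=\Bigl(1-\frac1n\sum_j\max_i\beta_j(u_i)\Bigr)^{dn}
\to\exp\Bigl(-d\sum_j\max_i\beta_j(u_i)\Bigr).
\]
For $-T$, each $\beta_j$ is replaced by $-\beta_j$. In both cases $I(s,v)=\frac d2\sum_j|\beta_j(v)|$, which is extremal. Now take $d+1$ points with $\beta_j(u_i)=1_{\{i=j\}}-\frac1{d+1}$. The sum of the maxima is $d$ for $T$ and $1$ for $-T$.

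\subsection{Proof of (c)}
Let $\phi(y):=\frac{15}{16}(1-y^2)_+^2$ and $\mathcal A:=\{0,1,3\}$. For a large constant $R$, put
\[
G(y):=\frac13\sum_{e\in\mathcal A}\phi(y-Re),\qquad f(x):=c\sum_{m\ge1}m^{-\kappa}G(m(x-b_m)).
\]
Here $c$ normalizes $f$, and the $b_m$ place the supports of the terms at mutual distances greater than $2$. The function
\[
\int G^s(y)G^{1-s}(y-t)\,dy=\frac13\sum_{e,e'\in\mathcal A}\int\phi^s(y)\phi^{1-s}(y-t-R(e'-e))\,dy
\]
is even in $t$. Hence $f(x)$ and $f(-x)$ have the same relative R\'enyi entropies for $|\epsilon|\le2$.

Since $\sqrt G$ is Lipschitz with compact support, $\int\Phi_z((G_{tu_i})_i)=O(\min(t^2,1))$. A Riemann sum therefore gives
\[
\epsilon^{-\kappa}\int\Phi_z((f_{\epsilon u_i})_i)\to c\int_0^\infty t^{-1-\kappa}\int\Phi_z((G_{tu_i})_i)\,dt .
\]
So the R\'enyi limit exists and is positive. The limit experiment is Poisson, with likelihood ratio
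\[
Z(u)=\prod_j\frac{G(Re_j+y_j-u/w_j)}{G(Re_j+y_j)} .
\]
Here $w_1<w_2<\cdots$ is a Poisson process with intensity $cw^{\kappa-1}dw$. The marks $e_j$ are uniform on $\mathcal A$, the marks $y_j$ have density $\phi$, and all marks are independent. The product converges locally uniformly, because $\sum w_j^{-2}<\infty$, $\E(1-|y_j|)^{-2}<\infty$, and the $y_j$ are symmetric.

Let $\hat u$ be the largest maximizer of $Z$, and put $\chi:=\arctan$. By Lemma \ref{l4} and reflection, it suffices to show that $\E\chi(\hat u)<0$ for large $R$.

Define
\[
Z^0(u):=\prod_j\frac{\phi(y_j-u/w_j)}{\phi(y_j)} .
\]
This process is strictly log-concave on its support and symmetric in law. Its maximizer $\hat u^0$ therefore satisfies $\E\chi(\hat u^0)=0$. Also $\P(\hat u^0>0)>0$, because the slope of the first factor at $0$ is unbounded, given the other factors.

The $j$th factor of $Z^0$ vanishes for $|u|\ge2w_j$. It agrees with the $j$th factor of $Z$ for $|u|\le(R-2)w_j$. Suppose that $Z(u)>0$, and let $j$ be the largest index with $|u|>(R-2)w_j$, if there is one. Then $|u|<2w_{j+1}$, and so
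\[
w_{j+1}/w_j>r:=(R-2)/2 .
\]
Such a gap at index $j$ has probability $r^{-\kappa j}$. If there is no gap, then $Z=Z^0$. If the only gap is at $j=1$, then $Z$ equals the process $Z^*$ obtained from $Z^0$ by replacing its first factor with that of $Z$. With $\hat u^*$ the largest maximizer of $Z^*$, we obtain
\[
\E\chi(\hat u)=\E\bigl[\chi(\hat u^*)-\chi(\hat u^0);\ w_2>rw_1\bigr]+O(R^{-2\kappa}).
\]

Apply the Mecke formula to the point $w_1$, and substitute $w_1=t/R$. The remaining points form a copy $(w_j')$ of the Poisson process, and their factors form a copy $Z'$ of $Z^0$. As $R\to\infty$ with $t$ fixed, $\hat u^0\to0$. Also $\hat u^*$ tends to the maximizer $b(t,e_1)$ of $Z'$ on the three-point set $t(e_1-\mathcal A)$. By strict log-concavity, this maximizer is unique for almost every $t$.

The restriction $w_2>rw_1$ becomes $w_1'>rt/R$. It allows dominated convergence, since $\int t^{\kappa-1}\P(w_1'>t/4)\,dt<\infty$. It can be dropped in the limit, since $b(t,e_1)=0$ when $w_1'\le t/2$. Hence
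\begin{equation}\label{bias}
\lim_{R\to\infty}R^\kappa\,\E\chi(\hat u)=\frac c3\int_0^\infty t^{\kappa-1}\sum_{e\in\mathcal A}\E\chi(b(t,e))\,dt .
\end{equation}

Put $\pi_{ik}:=\P(Z'(kt)>Z'(it))$. The three candidate sets are $\{0,-t,-3t\}$, $\{t,0,-2t\}$ and $\{3t,2t,0\}$. By log-concavity and symmetry, for almost every $t$,
\begin{align*}
\E\chi(b(t,0))&=-\chi(t)\pi_{01}-(\chi(3t)-\chi(t))\pi_{13},\\
\E\chi(b(t,1))&=\chi(t)\pi_{01}-\chi(2t)\pi_{02},\\
\E\chi(b(t,3))&=\chi(2t)\pi_{02}+(\chi(3t)-\chi(2t))\pi_{23}.
\end{align*}
Log-concavity also gives $\pi_{23}\le\pi_{13}$. So the sum of the three terms is at most $-(\chi(2t)-\chi(t))\pi_{13}$. Finally, $\pi_{13}\ge\P(\hat u^0>3t)$, which is positive for small $t$. Thus (\ref{bias}) is negative. \qed

\end{document}
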